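# Multidimensional Harmonic Retrieval with at Least Four Samples per Mode: The Exact Generic Uniqueness Threshold for Any Number of Snapshots

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Multidimensional Harmonic Retrieval (MHR) with $R$ damped harmonics and $M$ snapshots on an $I_1\times\cdots\times I_N$ grid with $P$ points, $N\ge2$. If all $I_n\ge4$, we prove that the decomposition is generically unique if and only if $(M+N)R<MP$ and $R\le P-N-1$. There is one exception: eight harmonics and one snapshot on the $5\times5$ grid. The same characterization holds with shorter modes, provided that $N\ge4$ and some $I_n\ge4$ satisfies $P/I_n\ge27N^4$. On these grids no value of $R$ remains undecided, and the amplitude matrix need not have full column rank. We also derive a bound for generators of unit norm.**

***Index Terms*—multidimensional harmonic retrieval, generic uniqueness, Vandermonde matrix, secant variety, polynomial interpolation.**

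## I. Introduction

In MHR one observes $M$ snapshots of a sum of $R$ complex exponentials on a grid with sides $I_1,\dots,I_N\ge2$. The problem arises in radar, channel sounding and spectroscopy. With $P=I_1\cdots I_N$, the data form the matrix
$$\mathbf X=\sum_{r=1}^R\mathbf a(z_r)c_r^T\in\mathbb C^{P\times M}.\tag{1}$$
Here $z_r\in\mathbb C^N$ holds the generators, $c_r\in\mathbb C^M$ holds the amplitudes, and $\mathbf a(z)$ lists the monomials of degree less than $I_n$ in the $n$th variable. We call (1) *unique* if every such decomposition of $\mathbf X$ with at most $R$ terms is a permutation of it. It is *generically unique* if this holds outside a proper algebraic set of parameters.

Early generic conditions [2]–[4] rest on spatial smoothing and shift invariance. Sørensen and De Lathauwer [1], building on [5], proved generic uniqueness for
$$R\le M\quad\text{and}\quad R\le P-N-1,\tag{2}$$
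and noted that it fails for $R>P-N$. One value of $R$ is thus left open when $M\ge R$. When $M<R$, they combine (2) with smoothing, and the result can fall far short of the parameter count $R^*=MP/(M+N)$.

Stronger results come from algebraic geometry, where (1) is a decomposition with respect to a Segre–Veronese embedding of $(\mathbb P^1)^N\times\mathbb P^{M-1}$. The best general sufficient conditions known to us are:

- $R\le\lfloor R^*\rfloor-1$ for $M\le2$, by Massarenti and Mella [7, Thm. 1.8], based on [6];
- $R\le\lfloor R^*\rfloor-M-N-1$, by Taveira Blomenhofer and Casarotti [8, Thm. 4.8];
- $R\le M\lfloor P/(M+N)\rfloor-1$ when all $I_n\ge4$, by Abo, Brambilla, Galuppi and Oneto [9, Cor. 1.3].

For $M=1$, non-uniqueness at $R=R^*$ is known when all $I_n\ge4$ and $R>2N$ [10]. The case $N=2$, $M=1$ falls under the classifications of surfaces in [11], [12].

We determine the exact threshold for every $M$, on all grids with $N\ge2$ and sides at least four, and on large grids with some shorter sides (Theorem IV.1). This closes the gaps of order $M$ in [8], [9]. It also decides the last integer below $R^*$, which the criterion of [7] misses unless $R^*$ is an integer, and the boundary case $R=R^*$.

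We adapt several known methods. The criteria of Section III come from [11]–[14], and the splitting of snapshots from [15], [9]. Our degenerations are forms of the Horace method [16], [17] and of toric degeneration [18], [6]. The count in Lemma IV.9 is modelled on Schofield's count for quiver representations [19].

Section II collects algebraic tools. Section III turns uniqueness into an interpolation problem. Section IV states and proves the new conditions, Section V discusses them, and Section VI concludes.

*Notation:* $\mathcal P$ is the space of polynomials spanned by the entries of $\mathbf a(z)$. The Jacobian of $f\in\mathcal P^M$ is the $M\times N$ matrix $Df$. "General" means outside a proper algebraic subset.

## II. Algebraic Foundations

### A. General points

A *simple condition* requires a section to vanish at a point.

**Lemma II.1.** *Let $\mathcal M$ be a finite-dimensional space of sections on an irreducible variety, and let the rational map it defines have an $n$-dimensional image.*

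(a) *Up to $\dim\mathcal M$ general simple conditions are independent. Fewer than $\dim\mathcal M$ of them leave a subspace that meets any given nonempty Zariski open subset of $\mathcal M$.*

(b) *For $k\le n$, the subspace cut out by $\dim\mathcal M-k$ general simple conditions is a general $k$-dimensional subspace of $\mathcal M$.*

*Proof.* Independence is clear. A general linear space of codimension $k\le n$ is spanned by its intersection with the image. This gives (b), and the case $k=1$ gives the rest of (a). ∎

**Lemma II.2.** *The span of at most $P-N-1$ general vectors $\mathbf a(z_r)$ contains no other $\mathbf a(z)$. Suppose that $N\ge3$, or that $N=2$ and $I_1,I_2\ge3$. Then the span of $P-N$ general vectors $\mathbf a(z_r)$ contains a further $\mathbf a(\tilde z)$, all of whose coefficients are nonzero.*

*Proof.* The first statement is the trisecant lemma [11]. In the second, the span is a general linear space of complementary dimension. It therefore contains $N!\prod(I_n-1)>P-N$ vectors $\mathbf a(z)$. By the first statement no coefficient vanishes. ∎

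### B. Double points

We view $f\in\mathcal P^M$ as the section $c^Tf(z)$ on $Y=\mathbb C^N\times\mathbb P^{M-1}$. It is singular at $y=(z,c)$ if and only if $f(z)=0$ and $c^TDf(z)=0$. We call these $M+N$ equations a *double condition*.

The *problem* $(M,R,K)$, with $R\le P-K$, consists of $P-K$ general points $z_r$ and $R$ general vectors $c_r$. Its solution space is
$$\mathcal L(M,R,K)=\{f\in\mathcal P^M:\ f(z_r)=0\ (r\le P-K),\ \ c_r^TDf(z_r)=0\ (r\le R)\}.$$
The dimension of this space is at least
$$E=MK-NR.$$
We omit $K$ when $K=P-R$; in that case $E=MP-(M+N)R$.

**Theorem II.3** ([6, Thm. 2.1] and Lemma II.1). *For $N\ge2$ we have $\dim\mathcal L(1,R,K)=\max(K-NR,0)$. The only possible exceptions are the grids $(3,2a+1)$ and $(2,2,2a+1)$ with $R=2a+1$, the grid $(3,3,3)$ with $R=7$, and the grid $(2,2,2,2)$ with $R=3$.*

**Theorem II.4** ([8, Thm. 3.4], applied to tangent and second osculating spaces). *If $(M+N)R\le MP-(M+N)^3$, then $\mathcal L(M,R)$ realizes every 2-jet that $\mathcal P^M$ realizes at a general point of $Y$.*

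### C. Degrees

An irreducible nondegenerate projective variety of codimension $x$ has degree at least $x+1$. If equality holds and $x\ge2$, it is a possibly singular rational normal scroll, or the Veronese surface or a cone over it [21].

Nef divisors $D_1,D_2$ on an $n$-dimensional projective variety satisfy the Khovanskii–Teissier inequality [22, §1.6]:
$$(D_1^{p}D_2^{n-p})^n\ge(D_1^n)^p(D_2^n)^{n-p}.\tag{3}$$

## III. Connections between MHR and Interpolation

### A. Properties of the interpolation problem

At a singular point $(z,c)$ the Hessian of $c^Tf(z)$ has the form
$$\begin{bmatrix}*&J^T\\J&0\end{bmatrix},$$
where $J=Df(z)$ takes values in the hyperplane $c^\perp$. Its rank is at most $\min(2N,M+N-1)$; we call this rank *maximal*. For $M>N$ it is attained exactly when $J$ has rank $N$. When it is attained, every kernel vector has $z$-component zero.

Write $y_r=(z_r,c_r)$. Let $\mathcal L^+$ be obtained from $\mathcal L$ by dropping all conditions at $z_R$, and let $\tau$ be the rational map that $\mathcal L^+$ defines on $Y$. We consider four properties of a problem.

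- **(A)** The conditions are independent, that is, $\dim\mathcal L=E$.
- **(B)** Some $f\in\mathcal L$ has a Hessian of maximal rank at $y_1$.
- **(B′)** Some $f\in\mathcal L$ has $\operatorname{rank}Df=N$ at one of the $P-K$ points.
- **(C)** $E=0$, (A) holds, and $\tau:Y\dashrightarrow\mathbb P^{M+N-1}$ has degree at least two.

Property (A), and each other property together with (A), survives small perturbations. It therefore suffices to verify them for special data, or with $\mathcal L^+$ replaced by a limit of such spaces.

For (C) it suffices to verify (A) and to find $\tilde y\ne y_R$ with $\tau(\tilde y)=\tau(y_R)$. Indeed, (A) makes $\tau$ a local isomorphism at $y_R$, so every point near $\tilde y$ shares its image with a point near $y_R$.

The pairs formed by general data and an element $f\in\mathcal L$ make up an irreducible variety. Hence, for general $f$, what holds at one $y_r$ holds at all of them; we refer to this as *symmetry*. In particular, (B) and (B′) agree when $M>N$ and $K=P-R$.

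### B. From interpolation to uniqueness

**Proposition III.1.** *If $R\le P-N-1$ and the problem $(M,R)$ has (A) and (B), then (1) is generically unique. If $E<0$ or the problem has (C), then it is not.*

*Proof.* Let $\Sigma$ be the closure of the set of matrices (1). By Terracini's lemma, $\mathcal L$ annihilates exactly the image of the differential of the parametrization. By (A), $\dim\Sigma$ equals the number of parameters. So no proper algebraic set of parameters has dense image, and all decompositions of a general $\mathbf X\in\Sigma$ are general. In particular, none has a vanishing term.

Let $(z_r,c_r)$ and $(\tilde z_r,\tilde c_r)$ be two decompositions. For $\lambda$ near $(1,\dots,1)$, the second extends holomorphically to a decomposition of $\mathbf X(\lambda)=\sum\lambda_r\mathbf a(z_r)c_r^T$. The tangent space to $\Sigma$ at $\mathbf X(\lambda)$ is $\mathcal L^\perp$ for every $\lambda$. Thus each $f\in\mathcal L$ is singular at $\tilde y_r(\lambda)$, and the derivatives of $\tilde y_r(\lambda)$ lie in the kernel of its Hessian. By (B), $\tilde z_r(\lambda)$ is constant.

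Differentiating in $\lambda_r$ now puts $\mathbf a(z_r)$ in the span of the $\mathbf a(\tilde z_q)$. By Lemma II.2 the generators agree up to order, and then so do the amplitudes.

If $E<0$, the parametrization has fibers of positive dimension. If $E=0$, generic uniqueness forces the tangential projection $\tau$ to be birational [13], [12, Cor. 4.5], which contradicts (C). ∎

### C. Splitting the snapshots

**Lemma III.2.** *Let $M=\sum M_i$ and $R=\sum R_i$, and suppose that every $(M_i,R_i,K)$ has (A). Then $(M,R,K)$ has (A). It has (B′) if one part has (B′). It has (C) if $E=0$ and one part has (C).*

*Proof.* Write $\mathbb C^M=\bigoplus\mathbb C^{M_i}$ and choose $R_i$ of the $c_r$ in the $i$th summand. Then $\mathcal L$ is the direct sum of the spaces of the parts. If $c_R$ lies in the $i$th summand, then $\tau$ restricted to that summand is the map of the $i$th part. ∎

Properties (A), (B) and (B′) also persist when conditions at other points are removed, or when a derivative condition at another point is dropped. We may therefore *raise* $R$ when proving them. For (A) and (B′) any derivative condition may be dropped.

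## IV. New Generic Uniqueness Conditions for MHR

We call a grid *admissible* if

(i) $N\ge2$ and all $I_n\ge4$, or

(ii) $N\ge4$ and some side $I_n\ge4$ satisfies $P/I_n\ge27N^4$.

The *exceptional case* is the grid $(5,5)$ with $M=1$ and $R=8$.

**Theorem IV.1.** *Let the grid be admissible and $M,R\ge1$. Outside the exceptional case, (1) is generically unique if and only if*
$$(M+N)R<MP\quad\text{and}\quad R\le P-N-1.\tag{4}$$
*In the exceptional case it is not generically unique.*

The theorem rests on the following statement.

**Proposition IV.2.** *Let the grid be admissible, $K=P-R>N$ and $E\ge0$. Then $(M,R)$ has (A). It has (C) if $E=0$. It has (B) if $E>0$, outside the exceptional case.*

*Proof of Theorem IV.1.* For $R\le P-N-1$, combine Propositions III.1 and IV.2. For $R\ge P-N$, Lemma II.2 lets us replace $z_1$ by $\tilde z$, as in [20, §8].

In the exceptional case the eight points lie on a smooth curve of bidegree $(2,2)$. It is embedded as an elliptic normal curve of degree 16 in $\mathbb P^{15}$. Projection from seven of its tangent lines has degree two, so the criterion of [13], applied to this curve, gives a second decomposition. ∎

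We prove Proposition IV.2 for $N=2$ in Subsection A, and for $N\ge3$ in Subsections B–D.

### A. Two modes

Let $N=2$ and $d=(I_1-1,I_2-1)$, so that $d_1,d_2\ge3$. We regard polynomials as forms on $\mathbb P^1\times\mathbb P^1$. For bidegrees $\alpha,\beta$ put $\nu(\alpha)=(\alpha_1+1)(\alpha_2+1)$ and $m=\alpha_1\beta_2+\alpha_2\beta_1$.

**Lemma IV.3.** *If $\alpha,\beta\ne0$, $\alpha+\beta=d$ and $\nu(\alpha),\nu(\beta)>m$, then $\nu(\alpha)=\nu(\beta)=m+1$.*

*Proof.* If $\alpha_1=0$, then $\nu(\alpha)-1=\alpha_2<m$. So all four entries are positive. If one of them equals 1, say $\alpha_1$, then $2\alpha_2+1\ge\beta_2+\alpha_2\beta_1$ forces $\beta=(2,1)$. Then $6>m$ forces $\alpha=(1,2)$, and the claim holds. If all entries are at least 2, then
$$\nu(\alpha)\nu(\beta)\le(2\alpha_1\beta_2+1)(2\alpha_2\beta_1+1)\le(m+1)^2.\qquad∎$$

**Proposition IV.4.** *The assertions on (A) and (B) in Proposition IV.2 hold for $N=2$.*

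*Proof.* If $\mathcal L=0$ there is nothing to prove. In the exceptional case (A) follows from Theorem II.3. Otherwise let $f\in\mathcal L$ be general.

*1) For $M=1$, the $z_r$ are isolated singularities.* If not, then $f=p^2g$, where $p$ has bidegree $\alpha\ne0$ and vanishes at all $z_r$. Put $\beta=d-2\alpha$. Counting such products gives $R\le\nu(\alpha)-1$ and
$$P-3R\le\nu(\alpha)-R+\nu(\beta)-1.$$
Hence $P\le3\nu(\alpha)+\nu(\beta)-3$, which reads $(\alpha_1-1)(\alpha_2-1)+2m\le1$. This is impossible if some $\alpha_i=0$. So $\beta=0$ and $\alpha=(2,2)$, and equality gives $R=8$. This is the exceptional case.

*2) For $M\ge2$, the $z_r$ are isolated zeros.* First, $Df(z_r)\ne0$. Otherwise $\mathcal L\subset\mathcal L(1,R)^M$, and Theorem II.3 would give $\dim\mathcal L\le M(K-2R)<E$.

If the zeros are not isolated, then $f=pg$ with a scalar form $p$ vanishing at all $z_r$. Since $Df(z_r)\ne0$, we also have $c_r^Tg(z_r)=0$. Let $\alpha$ and $\beta$ be the bidegrees of $p$ and $g$. These factors lie in spaces of dimensions
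$$x=\nu(\alpha)-R\ge1,\qquad x'=M\nu(\beta)-R\ge1,$$
so $E\le x+x'-1$. From $P=\nu(\alpha)+\nu(\beta)+m-1$ we get $E=Mx+x'+M(m-1)-R$. Therefore
$$R\ge(M-1)x+1+M(m-1).$$
If $\beta=0$, then $x=K\ge3$ and $R\ge M$, contrary to $x'\ge1$. Otherwise $R\ge Mm$, so $\nu(\alpha)>2m$ and $\nu(\beta)>m$. This contradicts Lemma IV.3.

*3) Conclusion.* The tuples $(f,y_1,\dots,y_R)$ with $f\in\mathcal L$ form a vector bundle over the general data. Let $H_r$ be the Hessian of $f$ at $y_r$. The tangent vectors to this bundle are the $(g,\dot y)$ for which the section $g$ vanishes at each $y_r$ and has differential $-H_r\dot y_r$ there.

By generic smoothness, $\bigoplus\ker H_r$ is the tangent space of the fiber over $f$. By 1) and 2), its vectors have $z$-components zero. So the image of $H_r$ contains all covectors in the $z$-directions. Every $\dot y$ occurs in a tangent vector, and the values $g(z_r)$ can be prescribed freely. Together these facts give (A).

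It also follows that $\operatorname{rank}H_1=2+\operatorname{rank}J$, where $J=Df(z_1)$. This proves (B) for $M\le2$. For $M\ge3$, take any $g$ vanishing at all $z_r$ with $c_1^TDg(z_1)=0$. It belongs to a tangent vector with $\dot y_1=0$, along which $J$ has derivative $Dg(z_1)$. By Theorem II.3 this is an arbitrary matrix with columns in $c_1^\perp$. The rank of $J$ is locally constant, so it must be 2. ∎

**Lemma IV.5.** *Let $P-3r\ge3$ and $(P,r)\ne(16,4)$. A general $f\in\mathcal L(1,r)$ defines an irreducible curve of positive geometric genus, singular exactly at the $r$ given points.*

*Proof.* By (B) and [11, Thm. 1.4], the only singularities are nodes at the given points. By Theorem II.3 the system has a two-dimensional image. Bertini's theorem gives $f=pg$ with $p$ fixed and $g$ irreducible; let their bidegrees be $\alpha$ and $\beta$.

If $\alpha\ne0$, the two curves meet in $m>0$ nodes, and by symmetry $m=r$. Then $\nu(\alpha)>m$ and $\nu(\beta)\ge m+3$, contrary to Lemma IV.3. So $f$ is irreducible of genus $(I_1-2)(I_2-2)-r$. This is positive: for $P=16$ we have $r\le3$, and otherwise $r\le P/3-1$ and $2(I_1-3)(I_2-3)>3$. ∎

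**Proposition IV.6.** *The assertion on (C) in Proposition IV.2 holds for $N=2$.*

*Proof.* We have $MK=2R$. Put $r=\lceil K/2\rceil-1\ge1$. Then $r=P/3-1$ if $M=1$, and $r<P/4$ otherwise, so Lemma IV.5 applies.

If $K$ is even, split into problems $(1,K/2,K)$, which have (A) by Theorem II.3. By Lemma II.1, a general member of $\mathcal L^+$ is a general member of $\mathcal L(1,r)$. It is not rational, so $\tau$ is not birational.

If $K$ is odd, then $M$ is even, and we split into problems $(2,K,K)$. Assign $r$ of the first $K-1$ points to each of the two snapshots. Then $\mathcal L^+$ is the sum of two pencils, and $\tau$ has the same degree as the map $\mathbb C^2\dashrightarrow\mathbb P^1\times\mathbb P^1$ that they define. Their general members are irreducible with different singular points, so this map is dominant. The members are not rational, so it is not birational. ∎

### B. Removing one mode

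From now on $N\ge3$, and in case (i) we argue by induction on $N$. Write $z=(t,z')$. The variable $t$ belongs to a smallest side $I$ in case (i), and to the distinguished side $I$ in case (ii). The other modes form the *subgrid*, with $P'=P/I$ points and variety $Y'$. In both cases
$$P'\ge N(2N-1),\qquad P'\ge(N-1)(3N-2).\tag{5}$$

For $M<2N$ put $\sigma=M+N-1$ and $v=MP'$. Put $b=\sigma$ in case (i) and $b=\sigma^3$ in case (ii). Convexity of $\sigma^2/M$ in $M$ gives $\sigma^2\le(N^2+1)M$, and hence $\sigma^4\le9N^4M$. It follows that
$$v\ge\tfrac32\sigma^2\ \text{ in case (i)},\qquad v\ge\tfrac52\sigma^2\ \text{ in case (i) with }I\ge5,\qquad v\ge3\sigma b\ \text{ in case (ii)}.\tag{6}$$

**Lemma IV.7.** *Let $M<2N$. On the subgrid the following hold.*

(a) *The problem $(M,a)$ has (A) if $v-\sigma a\ge b-\sigma$, and (B) if $v-\sigma a\ge b-\sigma+2$.*

(b) *If $v-\sigma a\ge b+2$, the $\sigma$-dimensional subspace cut out of $\mathcal L(M,a)$ by general simple conditions defines a generically finite map of degree at least two.*

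*Proof.* (a) In case (i) we have $P'-a\ge(N-1)P'/\sigma>N-1$, so the induction hypothesis applies. The exceptional case has $E=1$ and does not occur in the assertion on (B).

In case (ii), apply Theorem II.4 to the points one at a time. A Hessian of maximal rank exists even if some sides equal 2: take a nonsingular upper left block with zero diagonal, and a general $J$.

(b) By (a), the image $Z$ of $Y'$ under $\mathcal L(M,a)$ has dimension $\sigma-1$ and codimension $x\ge2$. Projection from $x$ general points of $Z$ has degree $\deg Z-x$. If the claim failed, $Y'$ would be birational to $Z$, and $Z$ would be one of the varieties listed in Section II-C.

Hyperplane sections tangent at a general point of such a variety have Hessian rank at most 2. For a scroll, this is because the ruling is an isotropic hyperplane. This contradicts (B) for $(M,a+1)$ unless $(N,M)=(3,1)$. In that case $Z$ is a surface with rational hyperplane sections, which contradicts Lemma IV.5. ∎

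### C. Few snapshots

**Proposition IV.8.** *Proposition IV.2 holds for $M<2N$.*

*Proof.* Put $s=\sigma+1=M+N$. If $E>0$, raise $R$ until $1\le E\le s$.

*1) The degeneration.* Write $f=\sum_{j=0}^{I-1}\varepsilon^{j^2}t^jg_j(z')$, and call $g_j$ the $j$th *layer*. To each $r<R$ we attach an *arrow* $j\to j'$ with $j'=j\pm1$, and we set $t_r=\varepsilon^{-(3j+j')/2}$. As $\varepsilon\downarrow0$, term $j$ is the largest at $t_r$, and term $j'$ is the second largest.

Use $t\partial_t-j$ in place of $\partial_t$ and rescale. The double condition at $y_r$ then tends to a double condition on $g_j$ and a simple condition on $g_{j'}$, both at $(z'_r,c_r)\in Y'$.

We will choose the arrows so that the limiting conditions are independent and leave only $g_1\in U_1$ and $g_2\in U_2$. After the substitution $t\mapsto\varepsilon^{-3}t$ and a rescaling, $\mathcal L^+$ then tends to $t(U_1\oplus tU_2)$.

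*2) The outer layers.* We treat layer $0$, and then layers $I-1,\dots,3$ in this order. Suppose the current layer receives $x$ arrows from its outer neighbor and must send $e$ arrows to it. For an end layer, $x=e=0$. Write
$$v-x=\sigma a+e^*,\qquad b-\sigma\le e^*<b.$$
The layer sends $x^*=a-e$ arrows to its inner neighbor and requests $e^*$ arrows from it. It then carries $a$ double and $x+e^*$ simple conditions at distinct general points. By Lemma IV.7(a) these are independent and force the layer to vanish.

We claim that $b\le x^*\le v/\sigma$ at every step. The upper bound is clear. In case (i) with $I=4$ there are only end layers, and $x^*=\lfloor v/\sigma\rfloor\ge\sigma$. In all other cases (6) gives
$$\sigma a>v(1-1/\sigma)-b\ge(2b-2)\sigma,$$
so $x^*\ge(2b-1)-(b-1)=b$.

*3) The central layers.* Layer $i\in\{1,2\}$ receives $x_i$ arrows from its outer neighbor and sends $e_i$ arrows to it. Put $w_i=v-x_i-\sigma e_i$. The remaining $T$ arrows run between layers 1 and 2. Counting conditions gives
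$$w_1+w_2=s(T+1)+E.$$
We have $w_i\le v-\sigma$ and
$$\sigma w_i\ge(\sigma-1)v-\sigma^2(b-1)\ge v-\sigma.$$
The last step follows from (6) when $\sigma\ge4$, and from $v\ge16$ when $\sigma=3$. In particular $w_i>\sigma$, so $T\ge0$. Moreover,
$$s(w_1-T)=\sigma w_1-w_2+s+E\ge s+E,$$
and likewise with the indices exchanged. Thus $w_i-T\ge\mu$, where $\mu=1$ if $E=0$ and $\mu=2$ otherwise.

Let $T_i$ of the $T$ arrows leave layer $i$. The expected dimension of $U_i$ is $u_i=w_i-T-(\sigma-1)T_i$, and $u_1+u_2=s+E$. Take $T_1\le T$ maximal with $u_1\ge\mu$. If $T_1=T$, then $u_2=w_2-T\ge\mu$. Otherwise $u_1\le\mu+\sigma-2$, and again $u_2\ge\mu$.

Let $\mathcal M_i$ be defined by all conditions on layer $i$ except the $x_i$ simple ones from outside. Let $y'\in Y'$ be general. By Lemmas IV.7(a) and II.1:

- $\dim\mathcal M_i=u_i+x_i\ge u_i+b$, and $\dim U_i=u_i$;
- $\mathcal M_i$ realizes every 1-jet at $y'$;
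- if $u_i\ge2$, some $h\in\mathcal M_i$ is singular at $y'$ with a Hessian $H$ of maximal rank.

The $x_1+x_2$ omitted points vary independently of each other and of $\mathcal M_1,\mathcal M_2$. By Lemma II.1(b), $U_i$ is therefore a general subspace of $\mathcal M_i$ whenever $u_i<\sigma$.

If $E>1$, we shrink the $U_i$ by further general simple conditions, keeping $u_i\ge2$, until $u_1+u_2=s+1$. So we may assume $E\le1$, and then $u_i\le\sigma$. The remaining argument is symmetric in the two layers. We assume $u_2\le u_1$, so that $u_2<\sigma$.

*4) Property (A).* Take $y_R=(1,y')$. The double condition on $g_1+tg_2$ reads
$$g_1(y')=g_2(y')=0,\qquad dg_1+dg_2=0\ \text{ at }y'.$$
The differentials of the elements of $U_i$ vanishing at $y'$ form a general subspace of dimension $u_i-1$ in the cotangent space. If $u_i=\sigma$ they fill it, by Lemma II.1(a). Since $u_1+u_2-2\ge\sigma-1=\dim Y'$, the two subspaces span the cotangent space. This proves (A).

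*5) Property (B).* Let $E=1$. Fix a general $U_1$ and a general $g_1\in U_1$ vanishing at $y'$. Then $\xi=-dg_1$ is a general covector. Choose $g_2\in\mathcal M_2$ vanishing at $y'$ with $dg_2=\xi$, and take $h\in\mathcal M_2$ as in 3). The section $f=g_1+t(g_2+\lambda h)$ is singular at $y_R$, with Hessian
$$\begin{bmatrix}0&\xi^T\\\xi&H_0+\lambda H\end{bmatrix},$$
where $H_0$ does not depend on $\lambda$.

If $M\le N$, then $H$ is nonsingular and $\xi^TH^{-1}\xi\ne0$, so this matrix is nonsingular for large $\lambda$. If $M>N$, then $Dh(z')$ has rank $N-1<M-1$, while $\partial_tf=g_2(z')$ is general in $c_R^\perp$. So $Df$ has rank $N$ for large $\lambda$.

Finally, choose $U_2\subset\mathcal M_2$ containing $g_2+\lambda h$ such that the spanning property in 4) holds. Then (A) and (B) hold for this $U_2$, and hence for a general one.

*6) Property (C).* Let $E=0$. The degree of $\tau$ equals that of the map $Y'\dashrightarrow\mathbb P^{u_1-1}\times\mathbb P^{u_2-1}$ defined by $U_1$ and $U_2$. If $u_1=\sigma$, it is at least two by Lemma IV.7(b).

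Otherwise both $U_i$ are general, and the degree is $D_1^{u_1-1}D_2^{u_2-1}$. Here $D_i$ is the moving part of $\mathcal M_i$ on a common projective resolution. Since $\dim\mathcal M_i>\sigma$, the image under $\mathcal M_i$ is not linear, so $D_i^{\sigma-1}\ge2$. Inequality (3) finishes the proof. ∎

### D. Many snapshots

We split many snapshots into groups of size $N\le M<2N$, and first treat such groups. The sides $I-1$ and $I-2$ will also occur in place of $I$. None of these grids is exceptional in Theorem II.3. On the subgrid we use that theorem for at most $2N-1$ double points, so no exception occurs there either.

**Lemma IV.9.** *Let $N\le M<2N$, $N<K<2N$ and $E\ge0$, and allow any first side $I\ge3$. Then $(M,R,K)$ has (A). It has (B′) if $E>0$, and (C) if $(M,R)=(N,K)$.*

*Proof.* Let $W=\mathcal L(1,0,K)$, which has dimension $K$. Let $W_r\subset W$ be the subspace with zero gradient at $z_r$. It has codimension $N$ by Theorem II.3.

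*1) Up to $GL(W)$, the tuple $(W_1,\dots,W_K)$ is general.* Take distinct numbers $t_0,\dots,t_{I-1},t_*$, and let $\ell_j$ be the Lagrange polynomials for $t_0,\dots,t_{I-1}$. Put $P-2K$ general points on the hyperplanes $t=t_j$, so that they cut out $\ell_0V_0\oplus\ell_1V_1\oplus\ell_2V_2$ with
$$\dim V_0=K+N-1,\qquad\dim V_1+\dim V_2=K-N+1,\qquad\dim V_1,\dim V_2\le N-1.$$
By Lemma II.1(b), $V_1$ and $V_2$ are general, and in the limit arbitrary. Take $z_r=(t_*,z'_r)$ for $r\le K$, with $z'_r$ general.

The space $W$ then has a basis with two kinds of elements.

- There are $N-1$ elements $\ell_0g$, where $g\in V_0$ vanishes at all $z'_r$. By Theorem II.3 these $g$ have independent gradients at each $z'_r$.
- For each basis vector $w$ of $V_j$, $j=1,2$, there is an element $\ell_jw-\ell_0g_w$, where $g_w\in V_0$ is chosen to make it vanish at all $z_r$.

Put $\kappa=\ell_j/\ell_0$, and note that $\kappa$ and $\kappa'$ are nonzero at $t_*$. Up to a scalar, the gradients of the basis at $z_r$ form the $N\times K$ matrix
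$$\begin{bmatrix}0&\kappa'(t_*)\,w(z'_r)\\ \nabla g(z'_r)&\kappa(t_*)\nabla w(z'_r)-\nabla g_w(z'_r)\end{bmatrix},\tag{7}$$
with one column for each $g$ and each $w$. By (5) and Theorem II.3, the values and gradients of $w$ at the $K$ points are arbitrary. So the right-hand blocks of the $K$ matrices are arbitrary, and their kernels are general.

*2) Properties (A) and (B′).* If $R<M$, raise $R$ to $M$; then still $E>0$. We may assume $\mathcal L\ne0$, so $\dim\mathcal L\ge\max(E,1)$. For general $f\in\mathcal L$, let $U\subset W$ be the span of its components. Put $u=\dim U$ and $k=\operatorname{rank}Df(z_r)$ for $r\le R$. If $k=u$, then $c_r^Tf=0$ for all $r\le R$, which forces $f=0$. So $k<u$.

Let $\mathcal U$ be the variety of $u$-dimensional subspaces meeting each of $W_1,\dots,W_R$ in dimension at least $u-k$. Fix the points and count pairs $(f,(c_r))$. Each $c_r$ lies in a subspace of codimension $k$ determined by $f$, so
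$$\dim\mathcal L\le\dim\mathcal U+Mu-Rk.\tag{8}$$
By 1) and Kleiman's transversality theorem [23],
$$0\le\dim\mathcal U\le u(K-u)-\min(R,K)(N-k)(u-k).\tag{9}$$

Suppose first that $k=N$ or $R\le K$. Then (8) and (9) give
$$\dim\mathcal L\le E-(M-u)(K-u)-R(N-k)(u-k-1).$$
Hence (A) holds, $E>0$, and both subtracted terms vanish. If $k=N$, we have (B′). If $k<N$, then $\min(M,K)=u=k+1\le N$. So $M=u=N$, and $E>0$ gives $R<K$. The general subspace $W_{R+1}$ meets $U$ trivially, which gives (B′) at $z_{R+1}$.

Suppose now that $k<N$ and $R>K$. Then $u<K$, and
$$K\bigl[(N-k)(u-k)+k\bigr]\ge K\max(N,u)\ge u(K+N-u).$$
So (9) gives $0\le\dim\mathcal U\le\Delta$, where $\Delta=Kk-Nu$. Since $Mu-Rk=(Eu-R\Delta)/K$, inequality (8) yields
$$\dim\mathcal L\le\Delta(1-R/K)+Eu/K<\max(E,1).$$
This is a contradiction.

*3) Property (C).* Let $(M,R)=(N,K)$, and return to the configuration of 1). Lemma II.2 on the subgrid gives a further point $\tilde z'$ with
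$$g(\tilde z')=\sum_{r\le K}\mu_rg(z'_r)\quad\text{for all }g\in V_0,\qquad\text{all }\mu_r\ne0.$$
The first rows of the matrices (7) are $K$ general vectors in a space of dimension $K-N+1$. They satisfy a relation with nonzero coefficients. Rescaling these rows changes no $W_r$, so we can arrange that $\sum\mu_rw(z'_r)=0$ for every $w$, while (A) still holds.

Then $g_w(\tilde z')=0$, so all of $W$ vanishes at $\tilde z=(t_0,\tilde z')$. This fails once the condition at $z_K$ is dropped, because $\mu_K\ne0$. On the enlarged space, the evaluations at $\tilde z$ and $z_K$ are therefore nonzero and proportional. Hence $\tau(\tilde z,c_K)=\tau(z_K,c_K)$. ∎

**Lemma IV.10.** *Let $N\le M<2N$, $K>N$, $E\ge0$ and $K+R\le P-P'$. Then $(M,R,K)$ has (A). It has (B′) if $E>0$, and (C) if $(M,R)=(N,K)$.*

*Proof.* By Lemma IV.9 we may assume $K\ge2N$. Let $a\le N-1$ be maximal with $K'=K-a(N-1)>N$. Then $a\ge1$ and $K>aN$, and either $K'<2N$ or $a=N-1$. If $R<aM$, raise $R$ to $aM$; then still $E>0$. Put $R'=R-aM$.

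*1) Reduction.* Put $P'-a(N-1)$ of the points on a hyperplane $t=t_0$, including $aM$ that carry derivative conditions. This is possible by (5). On the hyperplane we obtain the problem $(M,aM,a(N-1))$ for the subgrid. It splits into $M$ copies of $(1,a,a(N-1))$, and so has only the zero solution.

Therefore $\mathcal L=(t-t_0)\hat{\mathcal L}$. Here $\hat{\mathcal L}$ is cut out of $\mathcal M=\mathcal L(M,R',K')$, on the grid with first side $I-1$, by $aM$ general simple conditions on $t=t_0$. The problem defining $\mathcal M$ has expected dimension $E'=E+aM$, and it has more than $R'$ points.

By Lemma II.1(a), properties (A) and (B′) follow from two claims:

- $\mathcal M$ has (A), and it has (B′) if $E>0$;
- the restriction of $\mathcal M$ to $t=t_0$ is injective or has rank greater than $aM$.

*2) The claims for $K'<2N$.* The first is Lemma IV.9. For the second, note that $K'\le P'$. So no nonzero polynomial on the grid with first side $I-2$ vanishes at all the points.

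*3) The claims for $a=N-1$.* Write $K'=qN+\rho$ with $0\le\rho<N$. Then
$$N(qM-R')=E+(N-1-\rho)M\ge0.\tag{10}$$
Distribute the $R'$ derivative conditions evenly over the snapshots, with $r_m\le q$ of them in snapshot $m$. By Theorem II.3, (A) holds, and the scalar spaces have dimensions $\delta_m=K'-Nr_m$. The same theorem, for first side $I-2$, shows that their restrictions have ranks $\min(\delta_m,P')$. Either all restrictions are injective, or all have rank greater than $P'-N>a$. This proves the second claim.

If $E>0$, then (10) and $M\ge N$ give $qM-R'\ge N-\rho$. So there is another distribution with all $r_m\le q$ and with $r_m\le q-1$ for $\rho<m\le N$. For it, $\delta_m\ge m$ for all $m\le N$.

Consider a point that carries no derivative condition. By Theorem II.3, the gradients of the $m$th scalar space span $\min(\delta_m,N)\ge m$ dimensions there. We can thus choose $N$ independent gradients one after another, which gives (B′).

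*4) Property (C).* Take $y_R$ on the hyperplane. The problem on the hyperplane has (C), by Lemma III.2 and Lemma IV.7(b) for one snapshot and $a-1$ double points. By (A), $\mathcal L^+$ realizes all 1-jets at $y_R$, so it restricts onto the space $\mathcal L^+$ of that problem. Hence $\tau(\tilde y)=\tau(y_R)$ for some $\tilde y\ne y_R$ on the hyperplane. ∎

**Proposition IV.11.** *Proposition IV.2 holds for $M\ge2N$.*

*Proof.* If $E>K$, split off the problem $(1,0,K)$ and use induction on $M$. The induction starts from Proposition IV.8 with $M=2N-1>N$.

So assume $E\le K$. From $(M+N)K=NP+E$ we get
$$\frac{NP}{M+N}\le K\le\frac{NP}{M+N-1}\le\frac{3P}8.$$
Write $M=M_0+\gamma N$ with $N\le M_0<2N$ and $\gamma\ge1$. Put $R_0=R-\gamma K=(M_0K-E)/N\ge0$. Split the problem into $(M_0,R_0,K)$ and $\gamma$ copies of $(N,K,K)$.

We have $2K\le3P/4\le P-P'$. We also have $\gamma K\ge\gamma P/(\gamma+3)\ge P'$, so $K+R_0\le P-P'$. Lemma IV.10 thus applies to every part. The first part has (B′) if $E>0$, and the others have (C). Lemma III.2 concludes the proof. ∎

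This completes the proof of Proposition IV.2, and hence of Theorem IV.1.

### E. Generators of unit norm

**Corollary IV.12.** *Let the grid be admissible, and restrict all generators to the unit circle. If $(2M+N)R<2MP$ and $R\le P-N-1$, then (1) is unique for almost all angles and amplitudes. If $(2M+N)R>2MP$, then it is non-unique for almost all of them.*

*Proof.* We use forward-backward averaging as in [1]. Append to $\mathbf X$ its complex conjugate with the rows reversed. Every unit norm decomposition of $\mathbf X$ gives a decomposition of the enlarged matrix with $2M$ snapshots. Its amplitudes are $(c_r,\delta_r\bar c_r)$, where $\delta_r=\prod_nz_{r,n}^{1-I_n}$.

No nonzero polynomial vanishes on all parameters of this form. So the algebraic set excluded by Theorem IV.1 for $2M$ snapshots pulls back to a null set. The second statement follows by counting real parameters. ∎

## V. Discussion

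### A. Comparison with earlier bounds

On admissible grids, condition (2) can be weakened in $M$ but not in $R$. The value $R=P-N$ left open in [1] is never generically unique. The value $R=P-N-1$ is reached as soon as $M>NR/(N+1)$.

Table I compares (4) with the three bounds listed in the Introduction. Uniqueness persists when snapshots are added, so we maximize each earlier bound over all smaller numbers of snapshots as well.

| Grid | $M$ | Best of [7]–[9] | Exact value from (4) |
|---|---|---|---|
| $5\times5\times5$ | 1 | 30 | 31 |
| $4\times4\times4$ | 12 | 47 | 51 |
| $6\times6\times6$ | 10 | 161 | 166 |

TABLE I. Largest $R$ for which generic uniqueness is guaranteed.

### B. Range of the theorem

All but finitely many grids with at least three sides $I_n\ge4$ are admissible. For $N=3$ this is case (i). For $N\ge4$, the smallest such side satisfies $P/I_n\ge\max(\sqrt P,2^{N-1})$, so a failure of (ii) bounds both $N$ and $P$.

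Some restriction on the grid is necessary. For $M=1$, the grid $(2,2,2,2)$ with $R=3$ and the grid $(3,3,3)$ with $R=6$ satisfy (4) but are not generically unique [6], [7]. We do not classify the non-admissible grids. For unit norm generators we also leave open the cases $(2M+N)R=2MP$ and $R\ge P-N$, except where the second part of Corollary IV.12 applies.

## VI. Conclusion

On admissible grids, which include all grids with $N\ge2$ and sides at least four, generic uniqueness of MHR is decided for every number of snapshots. Apart from one exceptional case, it holds exactly when there are fewer unknowns than data and $R\le P-N-1$. The proof does not provide an algorithm, and finding an efficient one that reaches this threshold is a natural next problem.
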